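# Provably Constant-Competitive Learning to Schedule Heavy-Tailed Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

When job sizes are hidden from a scheduler, the best service order depends strongly on the tail of their distribution. Methods that learn this order need training data, while the best general guarantee without data loses a factor logarithmic in the number of jobs or in $1/(1-\rho)$, where $\rho$ is the load. We remove this loss for the M/G/1 queue. We give a deterministic, parameter-free policy that starts with no data and learns where to clip the service of a job from its own censored observations. Its expected holding cost is within an absolute constant factor of that of the best nonclairvoyant policy that knows the distribution. The guarantee holds for every size distribution, arrival rate, horizon and discount rate, so it needs no moment assumption, stability condition or burn-in. We also show that multilevel policies whose clipping radii are fitted offline have unbounded competitive ratio for any fixed number of samples, even if the radii are randomized.

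## 1 Introduction

A server that cannot see job sizes must decide how long to work on a job before setting it aside. If sizes are nearly equal, it should finish what it has started. If they are heavy-tailed, an old job is likely to need much more service and should give way to new ones. For Poisson arrivals and a known size distribution, the Gittins policy resolves this tradeoff optimally in steady state [8, 17].

When the distribution is unknown, one can collect samples and build a Gittins policy from them [7, 15]. This approaches optimality as the sample grows. However, congestion at high load can be governed by jobs too rare to appear in the sample, and their sizes are the most expensive to observe. Alternatively, one can use randomized multilevel feedback (RMLF), which needs no data. Its competitive ratio is $O(\log n)$ for $n$ jobs [4] and $O(\log\frac1{1-\rho})$ in steady state [3]. Ramakrishna, Harlev and Scully [14] record the latter as the best known guarantee when nothing is known about the sizes.

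The logarithm is unavoidable against a scheduler that sees the sizes, even for exponential jobs [1]. This does not tell us the price of not knowing their distribution.

> *Can one policy, starting with no data, be within a constant factor of the best distribution-aware policy for all size distributions, loads and horizons?*

We show that it can. Our policy keeps one clipping radius for each dyadic time scale. It alternates between probing whether jobs tend to survive a short interval of ages and clipping a job at the start of that interval.

**Example 1 (Failure of fixed rules).** Consider multilevel feedback with fixed radii, the smallest being $b$. Let all jobs have size $(1+\epsilon)b$, and let $\rho=1-\epsilon$. The first level has load $\rho_1=\frac{1-\epsilon}{1+\epsilon}$, and no job finishes until that level empties. The mean number of jobs is therefore at least $\rho_1^2/(2(1-\rho_1)^2)=\Omega(\epsilon^{-2})$. Under first-come first-served (FCFS) it is at most $1/\epsilon$.

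FCFS, in turn, has infinite mean queue length when the variance is infinite. Processor sharing always holds $\rho/(1-\rho)$ jobs on average, whereas $O(\log\frac1{1-\rho})$ is achievable for Pareto sizes with tail index in $(1,2)$ [2].

### 1.1 Applications

**Application (1): Shared solvers.** Running times of satisfiability solvers are often heavy-tailed [9]. A service that runs them for many users must choose time slices before it has profiled the workload.

**Application (2): Flow scheduling.** A link can prioritize flows by the amount of data already sent. Good demotion thresholds depend on the traffic, and a newly deployed link has no history from which to set them.

### 1.2 Main contributions

- **Constant-competitive learning without prior data.** The policy Probe-and-Clip is within an absolute constant factor of the distribution-aware optimum, for both discounted and finite-horizon cost (Theorems 1 and 2). To our knowledge, no bound better than logarithmic was known in this generality.
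- **No tail or stability assumptions.** The same constant applies to infinite-mean sizes, critical load and overload.
- **A separation from offline tuning.** Multilevel policies with independent random radii fitted to a fixed number of samples have unbounded competitive ratio (Theorem 3).

### 1.3 Related Work

**Scheduling with a known distribution.** A general proof of Gittins optimality is given in [17]. The M-SERPT policy [18] is a constant-factor approximation in steady state, based on the running maximum of the expected remaining size. Our analysis uses a similar running maximum. Lemma 2 is a coarse, transient version of the identity in [16] that expresses queue length through truncated workloads.

**Scheduling from samples.** Ramakrishna, Harlev and Scully [15] prove finite-sample bounds for empirical Gittins. Gast, Gaujal and Obrecht [7] prove asymptotic optimality of a shifted variant. Both evaluate a policy after its samples have been collected. Their ratios tend to one, which ours need not do, but our bound includes the cost of learning and is uniform over instances. Moseley et al. [12] study misspecified distributions without arrivals.

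**Nonclairvoyant scheduling.** Against a clairvoyant scheduler, the optimal randomized ratio is $\Theta(\log n)$ [4, 10, 13]. Better bounds are known under smoothing and for special distributions [5]. From this literature we take multilevel feedback and the idea of showing that many waiting jobs still need substantial service.

**Truncation in learning.** Growing truncation levels are used for heavy-tailed bandits [6], and adaptive caps on running time are used in algorithm configuration [11]. In our problem a clipped job stays in the system, so clipping just before completion is especially costly.

### 1.4 Notation

We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$ and $\mathbb D=\{1,2,4,\dots\}$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Probe-and-Clip for Scheduling under an Unknown Distribution

### 2.1 Scheduling Problem

Jobs arrive at times $a_1<a_2<\cdots$ to an initially empty unit-rate server. Service may be preempted and resumed at no cost. The *age* $A_i(t)$ of job $i$ is the service it has received by time $t$. The job leaves when its age reaches its size $S_i$. Let $N(t)$ be the number of jobs present.

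A policy is *nonclairvoyant* if its decisions depend on the sizes only through the completions observed so far. Let $\Pi$ be the class of these policies. Its members may randomize, idle or share the server. They may also know the size distribution, the horizon and all arrival times.

**Objective.** For $\kappa>0$ and $T>0$, define
$$
J_\kappa(\pi)=\kappa\,\mathbb E\int_0^\infty e^{-\kappa t}N^\pi(t)\,dt,
\qquad
K_T(\pi)=\frac1T\,\mathbb E\int_0^T N^\pi(t)\,dt .
$$
We seek a single policy that competes with all of $\Pi$ under both criteria.

### 2.2 Probe-and-Clip Algorithm

For each *scale* $k\in\mathbb Z$, the algorithm keeps a *cell* $I_k=(x_k,x_k+2^k]$, a counter $n_k$ and a mode. To *advance* scale $k$ means to increase $x_k$ by $2^k$ and reset $n_k$ to zero, leaving the mode unchanged.

> **Algorithm 1: Probe-and-Clip (PC)**
>
> **Initialization.** For every $k$, set $x_k=2^{k+1}$, $n_k=0$ and the mode to *probe*.
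>
> **Radii.** For $i=1,2,\dots$:
>
> 1. For every $k$, set $b_{i,k}=x_k+2^k$ in probe mode and $b_{i,k}=x_k$ in clip mode.
> 2. At every scale with $S_i>x_k$, apply the one matching case.
>    - Clip mode: switch to probe mode.
>    - Probe mode and $S_i>x_k+2^k$: increase $n_k$ by one and switch to clip mode.
>    - Probe mode and $S_i\in I_k$: decrease $n_k$ by one.
> 3. If some $n_k=-1$, advance scale $k$ (a *rejection*). Then, for $l=k+1,k+2,\dots$, as long as the right endpoint of $I_{l-1}$ equals $x_l$, advance scale $l$ (a *push*).
>
> **Service.** The *class* of job $i$ is $\min\{k:b_{i,k}>A_i(t)\}$, or $-\infty$ at age zero. Serve the earliest job in the lowest nonempty class.

The pushes keep $x_{k+1}$ strictly beyond the right endpoint of $I_k$. Both are multiples of $2^k$. Writing $e_{i,k}$ for the right endpoint of the cell offered to job $i$, we therefore have
$$
2^{k+1}\le b_{i,k}\le e_{i,k},\qquad b_{i,k+1}\ge e_{i,k}+2^k. \tag{1}
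$$
The cells are disjoint, so each job causes at most one rejection. Hence, after finitely many jobs, all sufficiently small cells are still in their initial positions.

Although the radii are defined in arrival order, PC is nonclairvoyant. The radius $b_{i,k}$ depends only on what happens to earlier jobs in classes at most $k$. It is first needed when job $i$ is served in class $k$, and by then every earlier job has left those classes.

### 2.3 Finite-Time Bounds for Probe-and-Clip

**Assumption 1.** Arrivals form a Poisson process of rate $\lambda>0$. Sizes are i.i.d. on $(0,\infty)$ and independent of the arrivals.

We write $\bar F(x)=\mathbb P(S>x)$ and $\rho=\lambda\mathbb ES\in(0,\infty]$.

A job in class $k+1$ is *parked* if it left class $k$ in clip mode and has not been served since. Its age is then the left endpoint of its scale-$k$ cell. A *representative* is a job that is parked or is the earliest in its class.

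**Lemma 1 (Counting representatives).** Under PC, $N(t)$ is at most twice the number of representatives.

*Proof.* Jobs enter and leave class $k+1$ in arrival order, and only the earliest one present can have been served there. The mode of scale $k$ switches exactly when $S_i>b_{i,k}$. Successive entrants therefore alternate between the two modes. If the class holds $n$ jobs, at least $(n-2)/2$ of those after the first are parked. ∎

The following are our main results.

**Theorem 1 (Discounted cost).** There is an absolute constant $C$ such that, under Assumption 1, for every $\kappa>0$,
$$
J_\kappa(\mathrm{PC})\le C\inf_{\pi\in\Pi}J_\kappa(\pi).
$$

**Theorem 2 (Finite-horizon cost).** There is an absolute constant $C$ such that, under Assumption 1, for all $0<T\le T'$,
$$
K_T(\mathrm{PC})\le C\inf_{\pi\in\Pi}K_{T'}(\pi).
$$

**Remark 1.** Taking $T'=T$ compares PC with the best policy for the given horizon. If $\rho<1$, letting $T'\to\infty$ shows that the average queue length of PC over any initial period is at most $C$ times the steady-state mean under Gittins.

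The full proofs are in Appendix A.

*Proof sketch.* We divide the age axis into stages, starting a new stage whenever the time needed to halve $\bar F$ has more than doubled. Stage $m$ has a scale $r_m$ and a normalized truncated workload $v_m$. Every policy pays at least $c\sum_m v_m$. It thus suffices to bound the expected number of representatives in stage $m$ by $Cv_m$.

A cell is unlikely to cross a long interval in which few jobs finish. This lets us dominate the high-priority work of PC by a queue with a fixed truncation level. If $v_m\le1$, a busy-period estimate then bounds all jobs in the stage.

If $v_m>1$, additive constants are affordable, which accounts for the earliest job in each class. Jobs parked at a cell with constant survival probability hold substantial work, so the workload bounds their number. Cells with small survival probability are rejected after $O(1)$ visits in expectation, and the same busy-period estimate controls the few jobs that visit them. ∎

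## 3 Limits of Static Clipping under Heavy Tails

### 3.1 Offline Learning Problem

A *static policy* is specified by a distribution over sequences $0<b_1\le b_2\le\cdots$ that tend to infinity, with infinite entries allowed. Each job draws its radii from this distribution, independently of everything else. Classes and service order are as in Algorithm 1.

An *offline learner* is a map from $n$ independent size samples to a static policy. Like PC, it is not told $\lambda$ or $T$. Its cost is averaged over the samples, which are free.

### 3.2 Lower Bound for Static Clipping

**Theorem 3.** For every $n\ge0$ and every offline learner $\mathcal A$,
$$
\sup_{F,\lambda,T}\ \frac{K_T(\mathcal A)}{\inf_{\pi\in\Pi}K_T(\pi)}=\infty .
$$

The proof is in Appendix B and uses overloaded as well as stable queues.

**Remark 2.** Random radii must be spread out to avoid the failure in Example 1. The proof shows that this forces them to clip too many short jobs when long jobs are rare. PC avoids the conflict by moving its cells in response to completions.

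## 4 Conclusion

In the M/G/1 queue, not knowing the size distribution costs only a constant factor, at every load and horizon. We have not optimized the constant, and the one given by the proof is large. Its best value remains open, as does an extension beyond Poisson arrivals.

## Appendix A: Proofs for Probe-and-Clip

Let $\tau$ be an independent exponential time of rate $\kappa$, so that $J_\kappa(\pi)=\mathbb EN^\pi(\tau)$.

We repeatedly use the following consequence of nonclairvoyance. Given the observed history at time $t$, a job present with age $x$ has the size law $\mathbb P(\,\cdot\mid S>x)$. Indeed, replacing its size by any other value above $x$ leaves that history unchanged.

### A.1 Stages and truncated workloads

Let $c_j=\inf\{x\ge0:\bar F(x)\le2^{-j}\}$ for $j\ge0$. *Block* $j$ is the possibly empty interval $[c_j,c_{j+1})$, with length $d_j$. The blocks cover all ages with $\bar F>0$, and $d_0>0$. On block $j$,
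$$
2^{-j-1}<\bar F\le2^{-j}. \tag{2}
$$

For $y>0$, define $h(y)=c_j+y$, where $j$ is the first index with $d_j>y$. If there is none, let $h(y)=\infty$. The function $h$ is nondecreasing and satisfies $h(y)\ge y$. Each block meets $[0,h(y))$ in length at most $y$. Hence (2) gives, for $\bar F(x)>0$ and integers $n\ge1$,
$$
\mathbb P\big(S\wedge h(y)>x+ny\mid S>x\big)\le2^{1-n},
\qquad
\mathbb E\big[(S\wedge h(y)-x)^+\mid S>x\big]\le3y. \tag{3}
$$

Set $j_0=0$ and $j_{m+1}=\min\{j:d_j>2d_{j_m}\}$, as long as this index exists. Define
$$
s_m=c_{j_m},\qquad r_m=d_{j_m},\qquad q_m=\bar F(s_m),\qquad \mu_m=\lambda q_m/\kappa .
$$
*Stage* $m$ is $[s_m,s_{m+1})$, with $s_{m+1}=\infty$ if it is the last stage. Blocks before $s_m$ are shorter than $r_m$, and blocks before $s_{m+1}$ have length at most $2r_m$. Also,
$$
h(2r_m)\ge s_{m+1},\qquad h(y)\le s_m+y\quad\text{for }y<r_m. \tag{4}
$$

Let $V_y(t)$ be the workload of a work-conserving queue with arrivals $a_i$ and sizes $S_i\wedge h(y)$. Put
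$$
\bar V_y=\mathbb EV_y(\tau),\qquad
v_m=\sum_{z\in\mathbb D}\frac{\bar V_{zr_m}}{z^3r_m},\qquad
\mathcal L(t)=\sum_m\sum_{z\in\mathbb D}\frac{\mathbb EV_{zr_m}(t)}{z^3r_m}.
$$
Then $\sum_mv_m=\mathbb E\mathcal L(\tau)$. Monotonicity in $y$ gives
$$
\bar V_y\le(2y/r_m)^3\,r_mv_m\qquad\text{for }y\ge r_m. \tag{5}
$$

**Lemma 2 (Lower bound for all policies).** For every $\pi\in\Pi$ and $t\ge0$, we have $\mathcal L(t)\le40\,\mathbb EN^\pi(t)$.

*Proof.* Work conservation minimizes workload, so
$$
V_y(t)\le\sum_{i\text{ present under }\pi}\big(S_i\wedge h(y)-A_i(t)\big)^+ .
$$
Fix $z\in\mathbb D$ and a block $l$ in stage $m'$. We claim that
$$
\sum_m\frac{\big|[c_l,c_{l+1})\cap[0,h(zr_m))\big|}{r_m}\le5z^2 .
$$
The terms with $m\ge m'$ sum to at most $\sum_{m\ge m'}2r_{m'}/r_m\le4$. A term with $m<m'$ is at most $z$. It vanishes unless $r_{m'-1}\le zr_m$, which holds for at most $1+\log_2z\le z$ such indices. This proves the claim.

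By (2), a job with age in block $j$ has remaining work in block $l\ge j$ with conditional probability at most $2^{j+1-l}$. These bounds sum to $4$. Thus $\sum_m\mathbb EV_{zr_m}(t)/r_m\le20z^2\,\mathbb EN^\pi(t)$. Multiply by $z^{-3}$ and sum over $z\in\mathbb D$. ∎

### A.2 Growth of the clipping radii

The *survival ratio* of a cell $(x,x+2^k]$ is $\theta=\bar F(x+2^k)/\bar F(x)$. A job *visits* the cell if it is offered that cell and has size greater than $x$. A visit in probe mode is a *probe*.

Let $Z_k$ be the least $z\in\mathbb D$ such that $e_{i,k}\le h(z2^k)$ for all $i$, or $\infty$ if there is none. It depends only on the sizes.

**Lemma 3 (Overshoot).** For all $k$, $i$ and $z>0$, we have $\mathbb P(Z_k>z\mid S_i)\le Ce^{-cz}$.

*Proof.* It suffices to consider $z\in\mathbb D$ with $z\ge16$ and $h(y)<\infty$, where $y=z2^k$. Write $h(y)=c_j+y$. For $l\le k$, put $y_l=y2^{-(k-l)/2}$.

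Suppose $Z_k>z$, so that $e_{i',k}>c_j+y_k$ for some job $i'$. For all sufficiently small $l$, we have $e_{i',l}=3\cdot2^l\le y_l$. Hence some $l\le k$ satisfies
$$
e_{i',l}>c_j+y_l,\qquad e_{i',l-1}\le c_j+y_{l-1}.
$$
Consider the cells $(x,x+2^l]$ with $x\in2^l\mathbb Z$, $x>c_j+y_{l-1}$ and $x+2^l\le c_j+y_l$. Their number $\nu_l$ is deterministic, and
$$
\nu_l\ge\tfrac14z2^{(k-l)/2}-2 .
$$
Since $y_{l-1}\ge2^{l+1}$, they all lie beyond the initial position of scale $l$. Each was therefore occupied and then left before job $i'$. None was left by a push, because the cell of scale $l-1$ had not reached it. So all $\nu_l$ cells were rejected.

These cells lie in block $j$, so their survival ratios have product greater than $1/2$. All but at most one thus have $\theta\ge2/3$. Job $i$ probes at most one of them.

Whether a job probes a cell is determined by earlier sizes and the event that its own size exceeds the left endpoint. Given $S_i$, the outcomes of probes by other jobs can therefore be read from independent Bernoulli$(\theta)$ sequences, one for each cell. For $\theta\ge2/3$, the associated $\pm1$ walk ever reaches $-1$ with probability $(1-\theta)/\theta\le1/2$.

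A union bound over the cell probed by job $i$ shows that all $\nu_l$ cells are rejected with conditional probability at most $\nu_l2^{2-\nu_l}$. Summing over $l\le k$ proves the lemma. ∎

Under PC, let $W_k(t)=\sum_{a_i\le t}(S_i\wedge b_{i,k}-A_i(t))^+$. This work has priority over all other work, so it drains at unit rate whenever it is positive. Consequently,
$$
W_k(t)\le V_{Z_k2^k}(t)\qquad\text{for all }t. \tag{6}
$$

### A.3 Busy-period estimates

Fix $y$ and put $X=S\wedge h(y)$. Let $B(w)\in[0,\infty]$ be the time the queue $V_y$ takes to empty from workload $w$. The classical busy-period formula [19], valid at every load, states that
$$
\mathbb Ee^{-\kappa B(w)}=e^{-\phi w},
$$
where $\phi$ is the unique positive solution of $\phi=\kappa+\lambda\mathbb E(1-e^{-\phi X})$.

**Lemma 4 (Truncated queues).** The following hold.

(a) $\displaystyle\kappa\bar V_y=\lambda\int_0^{h(y)}(1-e^{-\phi x})\bar F(x)\,dx$.

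(b) $\mathbb EV_y(\tau)^2\le2\bar V_y(\bar V_y+3y)$.

(c) $\mathbb E(1-e^{-\kappa B(w)})^2\le\phi^2w(w+2\bar V_y)$.

*Proof.* All the means are finite, since $\mathbb EX\le3y$.

(a) Summing over successive idle periods gives
$$
\mathbb P(V_y(\tau)=0)=\frac{\kappa}{\lambda+\kappa}\sum_{n\ge0}\Big(\frac{\lambda\mathbb Ee^{-\phi X}}{\lambda+\kappa}\Big)^n=\frac\kappa\phi .
$$
Workload equals input minus busy time, so $\kappa\bar V_y=\lambda\mathbb EX-1+\kappa/\phi$. The equation for $\phi$ can be written as
$$
\frac\kappa\phi=1-\lambda\int_0^{h(y)}e^{-\phi x}\bar F(x)\,dx, \tag{7}
$$
and (a) follows.

(b) By time reversal, $V_y(\tau)$ has the law of the maximum of the net input $\sum_{a_i\le t}X_i-t$ over $t\le\tau$. At the first passage above $x$, the overshoot has conditional mean at most $3y$, by (3). Given that this passage precedes $\tau$, the further increase of the maximum has mean $\bar V_y$. Thus
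$$
\mathbb E(V_y(\tau)-x)^+\le(\bar V_y+3y)\,\mathbb P(V_y(\tau)>x).
$$
Integrate over $x\ge0$.

(c) Let $\phi_2$ correspond to $2\kappa$. Jensen's inequality gives $\phi_2\le2\phi$. By (7) and (a),
$$
\frac{2\kappa}{\phi_2}-\frac\kappa\phi=\lambda\int_0^{h(y)}(e^{-\phi x}-e^{-\phi_2x})\bar F(x)\,dx\le\kappa\bar V_y .
$$
Hence $2\phi-\phi_2\le2\phi^2\bar V_y$. The expectation in (c) equals
$$
(1-e^{-\phi w})^2+e^{-\phi_2w}-e^{-2\phi w}\le\phi^2w^2+(2\phi-\phi_2)w. \qquad∎
$$

The next lemma permits arbitrary dependence between a set of jobs and the state of the queue.

**Lemma 5 (Selected jobs).** Let $\mathcal J$ be any random set of jobs with $S_i>s_m$, and let $\eta=\mathbb E\sum_{i\in\mathcal J}e^{-\kappa a_i}$. Under PC, the expected number of jobs of $\mathcal J$ present at time $\tau$ with age in stage $m$ is at most
$$
\min\Big\{\eta,\ C(\eta/\mu_m)^{1/3}\,v_m(1+v_m)\Big\}.
$$

*Proof.* Drop the subscript $m$ from $r,q,\mu,v$, and put $u=s_m/r$. Let $T_i$ be the time from the arrival of job $i$ until it finishes or reaches age $s_{m+1}$. Set $Y_i=1-e^{-\kappa T_i}$. The quantity to be bounded is at most $\mathbb E\sum_{i\in\mathcal J}e^{-\kappa a_i}Y_i$, and hence at most $\eta$.

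Define a probability measure on pairs consisting of a sample path and a tagged job by
$$
\mathbb Q[f]=\mu^{-1}\,\mathbb E\sum_ie^{-\kappa a_i}\mathbf 1\{S_i>s_m\}f_i .
$$
Norms in this proof refer to $\mathbb Q$. Hölder's inequality bounds our quantity by $\mu(\eta/\mu)^{1/3}\|Y\|_{3/2}$. It remains to prove that
$$
\|Y\|_{3/2}\le Cv(1+v)/\mu. \tag{8}
$$

*A fixed truncation level.* Fix $y\ge r$. Let $B_{i,y}$ be the time from $a_i$ until $V_y$ next vanishes, and put $Y_i^{(y)}=1-e^{-\kappa B_{i,y}}$.

By the Poisson compensation formula, the $\mathbb Q$-law of $V_y(a_i-)$ is the law of $V_y(\tau)$. By (3), the truncated size of the tagged job has $L^2$ norm at most $C(s_m+y)$. Lemma 4(b) and (c), together with $Y^{(y)}\le1$, give
$$
\|Y^{(y)}\|_2\le C\,(1\wedge\phi r)\,\frac{\bar V_y+y+s_m}{r}.
$$

Blocks before $s_m$ are shorter than $r$. Any $x<r$ thus lies in a block $j\le j_m+1-u$, and (2) gives $\bar F(x)\ge q2^{u-2}$. Restricting the integral in Lemma 4(a) to $[0,r]$ yields
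$$
1\wedge\phi r\le C\,2^{-u}\,\frac{\bar V_y}{\mu r}.
$$
Combining the last two bounds with (5), we obtain
$$
\|Y^{(y)}\|_2\le C\,2^{-u}(1+u)\,(y/r)^6\,\frac{v(1+v)}\mu. \tag{9}
$$

*The realized truncation level.* Put
$$
\xi_i=\max\{r,\ S_i\wedge s_{m+1}\},\qquad k(i)=\lceil\log_2\xi_i\rceil,\qquad y_i=Z_{k(i)}2^{k(i)}.
$$
By (1), job $i$ has class at most $k(i)$ throughout $[a_i,a_i+T_i)$. Thus (6) gives $Y_i\le Y_i^{(y_i)}$.

By (3) and (4), $\mathbb Q(\xi_i>s_m+2nr)\le2^{1-n}$. The index $k(i)$ is a function of $S_i$, and sizes are independent of arrivals. Lemma 3 therefore gives
$$
\mathbb Q\big(y_i>4n^2(1+u)r\big)\le Ce^{-cn}.
$$
Sum over the possible values $y\ge r$ of $y_i$, which are integer powers of two. Hölder's inequality and (9) give
$$
\|Y\|_{3/2}\le\sum_y\mathbb Q(y_i=y)^{1/6}\,\|Y^{(y)}\|_2
\le C\,2^{-u}(1+u)^7\,\frac{v(1+v)}\mu .
$$
Since $2^{-u}(1+u)^7$ is bounded, (8) follows. ∎

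### A.4 Visits to steep cells

Call a cell *steep* if its survival ratio is at most $1/4$. Fix a stage $m$, and choose $K\in\mathbb Z$ with $8r_m\le2^K<16r_m$. Let $p_k$ be the probability that $e_{i,k}>s_m+r_m/2$ for some $i$. By (4) and Lemma 3,
$$
p_k\le C\exp(-c\,r_m2^{-k}). \tag{10}
$$
Let $\mathcal J_m$ consist of the jobs with $S_i>s_m$ that visit either

- a steep cell of scale $K$, or
- a steep cell of scale $k<K$ whose left endpoint exceeds $s_m+r_m/2$.

**Lemma 6 (Few visits to steep cells).** If $\mu_m\ge1$, then $\mathbb E\sum_{i\in\mathcal J_m}e^{-\kappa a_i}\le C(1+\log\mu_m)$.

*Proof.* Put $p'_K=1$ and $p'_k=p_k$ for $k<K$. Consider one of the listed cells, with scale $k$ and left endpoint $x$. Let $g=\bar F(x)/q_m$. The cell is ever offered with probability at most $p'_k$.

Once it is offered, its counter has drift at most $-1/2$ per probe. It thus receives at most two probes in expectation. Every visit in clip mode, except possibly the first, follows a successful probe of the same cell. The expected total number of visits is therefore at most $5p'_k$.

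Each visitor has $S_i>s_m$ with conditional probability $1\wedge g^{-1}$. Also, since arrivals are independent of sizes, the expected discounted number of visits is at most $p'_k\lambda\bar F(x)/\kappa=p'_k\mu_mg$. The cell thus contributes at most
$$
5p'_k\min\{1,\ g^{-1},\ \mu_mg\}.
$$
Cells of one scale are disjoint, so $g$ falls by a factor of at least four from one steep cell to the next. Their contributions sum to at most $Cp'_k(1+\log\mu_m)$. Finally, $\sum_{k\le K}p'_k\le C$ by (10). ∎

### A.5 Proof of Theorem 1

Let $R_m$ be the number of representatives with age in stage $m$ at time $\tau$. We show that
$$
\mathbb ER_m\le Cv_m. \tag{11}
$$
Write $r,\mu,v$ for $r_m,\mu_m,v_m$. Lemma 5, applied to all jobs with $S_i>s_m$, gives $\mathbb ER_m\le\min\{\mu,Cv(1+v)\}$. This proves (11) if $v\le1$ or $\mu\le1$.

Assume now that $v>1$ and $\mu>1$. Take $K$ as in Section A.4, and put $W=W_{K+2}(\tau)$. By (5), (6), Lemma 3 and Lemma 4(b),
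$$
\|W\|_{3/2}\le\sum_{z\in\mathbb D}\mathbb P(Z_{K+2}=z)^{1/6}\,\|V_{z2^{K+2}}(\tau)\|_2\le Crv. \tag{12}
$$
By (1), a job of class at most $K+1$ contributes at least $(S_i-A_i(\tau))\wedge2^{K+1}$ to $W$. We cover the representatives in stage $m$ by four groups.

*Group 1: class at most $K+1$ and age at most $s_m+r/2$.* By (2), each such job has conditional probability at least $1/2$ of needing at least $r/2$ more service. The expected size of this group is at most $4\mathbb EW/r\le Cv$.

*Group 2: earliest in a class $k\le K+1$, with age above $s_m+r/2$.* There is at most one such job for each $k$, and it exists with probability at most $p_k$. By (10), the expected size of this group is at most $C\le Cv$.

*Group 3: parked in a class $k+1\le K+1$, at a cell that is not steep, with age above $s_m+r/2$.* Let $f_k$ be the number of these jobs for a given $k$. It is determined by the observed history, and $\mathbb P(f_k>0)\le p_k$. Each of these jobs contributes at least $2^k/4$ to $W$ in conditional expectation. Hence
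$$
\mathbb Ef_k\le4\cdot2^{-k}\,\mathbb E\big[W\mathbf 1\{f_k>0\}\big]\le4\cdot2^{-k}p_k^{1/3}\|W\|_{3/2}.
$$
By (10) and (12), the sum over $k\le K$ is at most $Cv$.

*Group 4: all remaining representatives.* We claim that these belong to $\mathcal J_m$. One of class at most $K+1$ is parked at a steep cell of scale at most $K$ beyond $s_m+r/2$, so it belongs by definition.

One of class at least $K+2$ has passed through its entire cell of scale $K$, by (1). That cell lies before $s_{m+1}$ and has length at least $8r$, while blocks there have length at most $2r$. The block indices of its endpoints differ by at least four. By (2), the cell is steep, which proves the claim.

Let $\eta\le C(1+\log\mu)$ be the quantity bounded in Lemma 6. By Lemma 5 and $x\wedge y\le\sqrt{xy}$, the expected size of this group is at most
$$
\min\big\{\eta,\ C(\eta/\mu)^{1/3}v^2\big\}\le C\eta^{2/3}\mu^{-1/6}v\le Cv .
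$$

This proves (11). Summing over stages and using Lemma 1, we obtain
$$
J_\kappa(\mathrm{PC})\le C\sum_mv_m=C\,\mathbb E\mathcal L(\tau). \tag{13}
$$
By Lemma 2, $\mathbb E\mathcal L(\tau)\le40J_\kappa(\pi)$ for every $\pi\in\Pi$. ∎

### A.6 Proof of Theorem 2

The quantity $\mathbb EV_y(t)$ is the expected maximum over $[0,t]$ of a process with stationary independent increments. It is therefore nondecreasing and subadditive in $t$, and so is $\mathcal L(t)$.

Take $\kappa=1/T$. By (13),
$$
K_T(\mathrm{PC})\le e\,J_{1/T}(\mathrm{PC})\le C\,\mathbb E\lceil2\tau/T\rceil\,\mathcal L(T/2)\le C\,\mathcal L(T'/2).
$$
For every $\pi\in\Pi$, Lemma 2 gives
$$
\mathcal L(T'/2)\le\frac2{T'}\int_{T'/2}^{T'}\mathcal L(t)\,dt\le80\,K_{T'}(\pi). \qquad∎
$$

## Appendix B: Proofs for Static Clipping

*Proof of Theorem 3.* Suppose the supremum is finite. Let $q_*=1/(2n+2)$, and consider only distributions with $S\ge1$ and $\mathbb P(S\ne1)\le q_*$. All samples equal $1$ with probability at least $1/2$. The static policy returned on this event therefore has ratio at most some $D<\infty$ on all these instances. For its radii, define
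$$
G_k(x)=\mathbb P(b_k<x),\qquad H_k(x)=\mathbb E(x-b_k)^+=\int_0^xG_k(s)\,ds .
$$

*A family of instances.* Let $S=x>1$ with probability $q\le q_*$, and $S=1$ otherwise. Fix $k$, and set $\lambda=1/\mathbb E(S\wedge b_k)$.

The net input to classes at most $k$ has zero drift. Higher classes thus receive $O(\sqrt t)$ expected service by time $t$. For each $\epsilon>0$, only $O(\sqrt t/\epsilon)$ jobs with $S>b_k+\epsilon$ finish by then in expectation. Hence, under the static policy,
$$
\liminf_{t\to\infty}\mathbb EN(t)/t\ge\lambda\,\mathbb P(S>b_k). \tag{14}
$$
Under any work-conserving policy, the expected total workload is
$$
\lambda\,\mathbb E(S-b_k)^+\,t+o(t). \tag{15}
$$

*The radii must be spread out.* Under FCFS, the number of jobs is at most the workload plus one. Comparing (14) and (15) with $q=q_*$ gives, for all $x>1$,
$$
q_*G_k(x)\le D\big(H_k(1)+q_*H_k(x)\big).
$$
Grönwall's inequality now yields, for every $k$,
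$$
H_k(x)\le M(x)H_k(1),\qquad M(x)=(1+1/q_*)e^{Dx}. \tag{16}
$$

*Case 1: $H_k(1)>0$ for all $k$.* Choose $x>2D+1$ and $q=1/M(x)$. By (16),
$$
\mathbb E(S-b_k)^+\le2H_k(1)\le2\,\mathbb P(S>b_k),
$$
and the last probability is positive. Take $k$ so large that $\mathbb E(S\wedge b_k)>1$, which means $\lambda<1$.

Compare with the policy that gives preemptive priority to the first unit of each job and uses FCFS within both levels. Its first level is a stable M/D/1 queue. All but one of the jobs in its second level have remaining size $x-1$. By (15), its expected queue length is at most
$$
\frac{2\lambda\,\mathbb P(S>b_k)}{x-1}\,t+o(t).
$$
Together with (14), this gives $D\ge(x-1)/2$, a contradiction.

*Case 2: $H_k(1)=0$ for some $k$.* Take the least such $k$. By (16), $b_k=\infty$ almost surely. On the other hand, $\mathbb P(b_{k-1}<1)>0$, where $b_0=0$.

Choose an admissible distribution with finite mean and infinite variance, and an arrival rate with $\rho<1$. Jobs whose radii satisfy $b_{k-1}<1$ form a Poisson stream, and they all finish in class $k$ in arrival order. Their delays are at least those in an FCFS queue fed by this stream alone. That queue has infinite stationary mean, so $K_T\to\infty$ for the static policy. Under processor sharing, $K_T\to\rho/(1-\rho)$. This is again a contradiction. ∎
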